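\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\uf}{\underline{f}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\hat\widehat

\title{Active Learning of Halfspaces With Uniform Feature Noise:\\ Sharp Rates in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner picks a point and asks for its label. Under Berkson feature noise, the label it receives belongs to a randomly displaced point. Ramdas, P\'oczos, Singh and Wasserman studied this problem for thresholds on a line, with uniform noise of width $\sigma$ and a regression function that has margin exponent $k$ and is antisymmetric within $\sigma$ of the threshold. They stated minimax rates up to logarithmic factors.

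We find the rates, with no logarithmic gap, for halfspaces in every dimension $d$, with noise uniform on a ball. Once the noise is large enough to matter, the passive risk is of order $\sigma(n\sigma^{2k-1})^{-(d+1)/(2d+4)}$ and the active risk is of order $\sigma^{2-k}n^{-1/2}$. For large $n$, the constant in the active risk is of order $d^{k/2}$. For $d=1$ this confirms the earlier active rate and corrects the earlier passive one. We also find how both rates depend on the width of the region of antisymmetry. At a fixed noise level, active learning improves the exponent of $n$ in every dimension.
\end{abstract}

\section{Introduction}

Active learning saves labels by placing queries close to the decision boundary. This presumes that a query lands where it was aimed, which is often untrue: a dose is delivered imprecisely, or a sensor is positioned with some error. The \emph{Berkson errors-in-variables model} describes such situations. The learner chooses $W$, the feature actually used is $X=W+U$, and the label $Y$ depends on $X$. The learner sees only $(W,Y)$.

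Ramdas, P\'oczos, Singh and Wasserman \cite{RPSW} brought this model to active learning, building on the noiseless theory of Castro and Nowak \cite{CN}. Their theorem concerns a single feature, and it is the closest earlier work that we know. Without feature noise, see \cite{BBZ,WS} for active learning of halfspaces and \cite{YBR} for noisy root finding. Passive classification with classical, rather than Berkson, errors is treated in \cite{LM}. For change points and convex boundaries in blurred data, see \cite{GTZ,GZ}.

We treat any number of features. Our passive exponent has the form $\beta/(2\beta+1)$, familiar from smoothed maximum score estimation \cite{H,FNZ}, where active sampling can also restore a parametric rate \cite{DFN}. In those papers $\beta$ is an assumed degree of smoothness. We assume no smoothness, and $\beta=(d+1)/2$ comes from the volume of a spherical cap.

\subsection{Setup}

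\paragraph{Halfspace Classification.} Let $\X$ be the unit ball of $\mathbb R^d$, let $Y\in\{-1,+1\}$, and let $m(x)=\PP(Y=+1\mid X=x)$. The Bayes classifier is the sign of an unknown element $\ell$ of
\[
\LL=\{x\mapsto\ip{\theta}{x}-t:\ |\theta|=1,\ |t|\le1/2\}.
\]
We call $\ell(x)$ the \emph{height} of $x$, and write $x^*=x-2\ell(x)\theta$ for the reflection of $x$ in the boundary.

\paragraph{Berkson Error Model.} A query $W$ returns the label of $W+U$, where $U$ is drawn afresh from the uniform law on the ball of radius $\sigma\in(0,1/4]$. The label is therefore $+1$ with probability $F(W)$, where $F(w)=\E\,m(w+U)$. Each one-dimensional projection of $U$ has density $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$, where
\[
K(x)\propto(1-x^2)^{\beta-1}1\{|x|<1\},\qquad \beta=\frac{d+1}2 .
\]

\paragraph{Sampling Strategies.} Queries must satisfy
\begin{enumerate}
\item[(Q).] $|W|\le1-\sigma$.
\end{enumerate}
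A passive strategy receives $n$ independent uniform queries from this ball, with their labels. An active strategy chooses each of its $n$ queries using the past data and its own randomness.

\paragraph{Loss Measure.} The loss is $\|\hat\ell-\ell\|=\sup_{\X}|\hat\ell-\ell|=|\hat\theta-\theta|+|\hat t-t|$. For $d=1$ and known orientation, this is the point error.

\paragraph{Function Class.} Fix $k\ge1$, $0<c<C$ and $0<\epsilon_0<1/2$, and put $\uf(u)=\min\{cu^{k-1},\epsilon_0\}$. For $\tau\in[-\sigma,\sigma]$, the class $\mathcal P_d(k,\sigma,\tau)$ consists of the measurable $m:\X\to[0,1]$ such that, for some $\ell\in\LL$,
\begin{enumerate}
\item[(T).] $\uf(|\ell(x)|)\le\sgn(\ell(x))\,(m(x)-1/2)\le C|\ell(x)|^{k-1}$ whenever $\ell(x)\ne0$;
\item[(M).] $m(x)+m(x^*)=1$ whenever $x,x^*\in\X$ and $0<|\ell(x)|\le\sigma+\tau$.
\end{enumerate}
The function $m$ may vary along the boundary as well as across it. The main case is $\tau=0$, which is the antisymmetry assumption of \cite{RPSW}.

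\paragraph{Minimax Risk.} We write $\R_n^P$ and $\R_n^A$ for $\inf\sup\E\|\hat\ell-\ell\|$. The infimum is over passive or active strategies, and the supremum is over $\mathcal P_d(k,\sigma,\tau)$. The parameters of the class are known.

\paragraph{Notation.} The relations $\preceq,\succeq,\asymp$ hide constants that depend only on $d,k,c,C,\epsilon_0$. In particular, $\sigma$ and $\tau$ may vary with $n$. We write $x_\pm=\max\{\pm x,0\}$, and $\star$ for convolution.

\section{Main Result and Comparisons}

\begin{theorem}\label{main}
Let $d\ge1$ and $k\ge1$. In parts 1--3, let $\tau=0$.
\begin{enumerate}
\item The passive risk is
\[
\R_n^P\asymp\begin{cases}n^{-\frac1{2k-1}}&\text{if }\sigma\le n^{-\frac1{2k-1}},\\[2pt]
\sigma\,(n\sigma^{2k-1})^{-\frac{d+1}{2d+4}}&\text{otherwise.}\end{cases}
\]
\item For $k>1$, the active risk is
\[
\R_n^A\asymp\begin{cases}n^{-\frac1{2k-2}}&\text{if }\sigma\le n^{-\frac1{2k-2}},\\[2pt]
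\sigma^{2-k}n^{-1/2}&\text{otherwise.}\end{cases}
\]
For $k=1$, $\ \sigma n^{-1/2}+2^{-n}\preceq\R_n^A\preceq\sigma n^{-1/2}+e^{-c_0n}$ for a constant $c_0>0$.
\item There are $c_*,C_*>0$, depending only on $k,c,C,\epsilon_0$, such that for every $d$ and $\sigma$, and all sufficiently large $n$,
\[
c_*\,d^{k/2}\sigma^{2-k}n^{-1/2}\le\R_n^A\le C_*\,d^{k/2}\sigma^{2-k}n^{-1/2}.
\]
\item For $0<\tau\le\sigma$, parts 1 and 2 hold with the second passive rate replaced by its minimum with $\sigma^{2-k}(n\tau)^{-1/2}$. For $-\sigma\le\tau<0$ and $k>1$, they hold with $\sigma(|\tau|/\sigma)^{(d+1)/2}$ added to every rate.
\end{enumerate}
\end{theorem}

\paragraph{One Dimension.} For $d=1$, parts 1 and 2 also hold for the class as defined in \cite{RPSW}, whose margin and boundary conditions are slightly weaker than ours; see the end of Section 4. Part 2 is then their active rate with the logarithms removed.

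Part 1 disagrees with their passive rate for large noise. They state $\sigma(n\sigma^{2k-1})^{-1/2}$, whereas the true rate is
\[
\sigma(n\sigma^{2k-1})^{-1/3}=(n\sigma^{2k-4})^{-1/3}.
\]
Their estimator averages labels over a window of width $\sigma$, and their Appendix B treats $F$ as linear on that window. Under (M) one has $F(t)=1/2$, but $F$ need not be antisymmetric about $t$, so the average is biased. By part 4, their rate is correct if antisymmetry is assumed out to distance $2\sigma$.

\paragraph{Small Noise.} Noise below the noiseless error leaves the rates of \cite{CN} unchanged. This finding of \cite{RPSW} holds in all dimensions.

\paragraph{Large Noise and Dimension.} For fixed $\sigma$, the two rates stated in \cite{RPSW} are both $n^{-1/2}$. Theorem \ref{main} shows that active learning in fact gains a factor $n^{1/(2d+4)}$. The passive exponent increases with the dimension: it is $1/3,\ 3/8,\ 2/5$ for $d=1,2,3$. The factor $d^{k/2}$ in part 3 has two sources. Estimating $d$ parameters from $n/d$ labels each costs a factor $d$, and the slope of $F$ at the boundary is of order $(\sigma/\sqrt d)^{k-2}$.

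\paragraph{Assumption (M).} By part 4, the width $\sigma$ in (M) is critical. Fix $\sigma$ and $k>1$. Any larger width gives passive learning the rate $n^{-1/2}$, and any smaller width makes the halfspace unidentifiable.

\subsection{The Effect of Noise Convolution}

Here is an informal account of the passive exponent when $\tau=0$. A query at height $h\le\sigma$ has a noise ball that leaves the slab in (M) through a cap of relative volume about $(h/\sigma)^\beta$. Only this cap can break the antisymmetry of $F$. As $F$ has slope about $\sigma^{k-2}$, averaging over heights in $[-h,h]$ locates the boundary with bias $\sigma(h/\sigma)^\beta$ and random error $\sigma^{2-k}(nh)^{-1/2}$. Balancing the two gives part 1.

The lower bound must show that labels outside this thin layer do not help. Take $d=k=1$, and move a jump of $m$ from $0$ to $a$. This removes some mass near $0$. Add the same mass just beyond $\pm\sigma$, remove it again near $\pm2\sigma$, and repeat outwards with period $2\sigma$. If each correction is spread over a large multiple of $a$, then (T) and (M) still hold. The average over a window of length $2\sigma$ now changes only for a set of centres of length $O(a)$, and only by $O(a/\sigma)$. The divergence is $O(na^3/\sigma^2)$, which gives the cube root. For $d\ge2$ we replace this periodic pattern by one built from the zeros of a Bessel function.

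\subsection{Paper Roadmap}

Define the signal at distance $r$, the averaging width, and the bias floor by
\[
\psi(r)=r\max\{r,\sigma\}^{k-2},\qquad h(r)=\max\{r,\ \tau,\ \sigma(r/\sigma)^{1/\beta}\},\qquad b=\sigma(\tau_-/\sigma)^\beta .
\]
Note that $h(r)\le\max\{r,\sigma\}$. Put
\[
I^A(r)=\psi(r)^2,\qquad I^P(r)=h(r)\psi(r)^2 .
\]
For $S\in\{A,P\}$, let $\varepsilon^S\in(0,1]$ be the smallest solution of $nI^S(\varepsilon)=1$. Solving this equation shows that parts 1, 2 and 4 of Theorem \ref{main} follow from the next two results. In both, we assume $\tau\ge0$ if $k=1$.

\begin{theorem}[Lower Bounds]\label{lower}
For $S\in\{A,P\}$, $\R_n^S\succeq\varepsilon^S+b$. Moreover, $\R_n^A\succeq2^{-n}$.
\end{theorem}

\begin{theorem}[Upper Bounds]\label{upper}
For $S\in\{A,P\}$, some strategy satisfies $(\E\|\hat\ell-\ell\|^2)^{1/2}\preceq\varepsilon^S+b$ throughout $\mathcal P_d(k,\sigma,\tau)$. When $S=A$ and $k=1$, the term $e^{-c_0n}$ is to be added on the right.
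\end{theorem}

Sections 3 and 4 prove these theorems, with the calculations placed in Appendices A and B. Appendix C proves part 3 of Theorem \ref{main}.

\section{Lower Bounds}

As in \cite{CN,RPSW}, we compare two hypotheses. Suppose their boundaries are at distance $a$, and the laws of the data have Kullback--Leibler divergence at most $\Gamma$. Then every estimator has risk at least $ae^{-\Gamma}/8$ under one of them \cite[Theorem 2.2]{T}.

Our hypotheses are $m_i(x)=1/2+f_i(x_1)$, $i=0,1$, and they stay bounded away from $0$ and $1$. The divergence of one label is thus at most a constant times the squared difference of the label probabilities. The rule for choosing queries is the same under both hypotheses, and the first coordinate of a passive query has bounded density. The chain rule gives
\begin{equation}\label{kl}
KL\preceq n\|K_\sigma\star(f_0-f_1)\|_\infty^2\ \ \text{(active)},\qquad
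KL\preceq n\|K_\sigma\star(f_0-f_1)\|_2^2\ \ \text{(passive)}.
\end{equation}

\paragraph{The Two Hypotheses.} Choose $\eta>0$ with $(1+4\eta)c\le C$ and $(1+4\eta)\epsilon_0<1/2$, and let
\[
f_0(x)=f(x):=(1+2\eta)\sgn(x)\uf(|x|).
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Given a scale $r\in(0,1]$ and a small constant $\delta\le1/4$, put
\[
a=\delta r,\qquad \rho=\max\{r,\sigma\},\qquad g(x)=\chi(x/\rho)\,[f(x)-f(x-a)],\qquad D=K_\sigma\star g .
\]
The second hypothesis is $f_1=f-g+G$. Call the correction $G$ \emph{admissible} if
\[
G(x)=0\ \text{ for }|x-a|\le\max\{\sigma+\tau,\ \sigma/4\},\qquad\text{and}\qquad\|G\|_\infty\le\eta\uf(\sigma/4).
\]
For admissible $G$, the function $m_1$ lies in the class, with boundary $x_1=a$. Indeed, $f-g=f(\cdot-a)$ on $[-3\rho,3\rho]$, which gives (M). Outside this interval, $(f-g)(x)$ lies between $f(x)$ and $f(x-a)$, and $|x|/|x-a|=1+O(\delta)$. So for small $\delta$, the ratio of $(f-g)(x)$ to $\sgn(x-a)\uf(|x-a|)$ lies in $[1+\eta,1+3\eta]$ for all $x\ne a$. Adding $G$ keeps the ratio in $[1,1+4\eta]$, which gives (T).

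Since $f$ is nondecreasing, $\|g\|_1\le2af(5\rho)\preceq a\rho^{k-1}$. Also $\|g\|_\infty\preceq\rho^{k-1}$ and $\|K_\sigma\|_\infty\preceq1/\sigma$. Hence
\begin{equation}\label{D}
\|D\|_\infty\preceq\rho^{k-1}\min\{1,r/\sigma\}=\psi(r),\qquad D=0\text{ outside }[-5\rho,5\rho].
\end{equation}
The difference visible to the learner is $K_\sigma\star(f_0-f_1)=D-K_\sigma\star G$. The next lemma, proved in Appendix A, says how much of $D$ can be cancelled.

\begin{lemma}\label{cancel}
Let $\delta$ be a sufficiently small constant.
\begin{enumerate}
\item If $r\le\sigma$, some admissible $G$ has $\|D-K_\sigma\star G\|_2^2\preceq h(r)\psi(r)^2$.
\item If $k>1$, $\tau<0$ and $r=b$, some admissible $G$ has $K_\sigma\star G=D$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem \ref{lower}.} For active learning, take $r=\varepsilon^A$ and $G=0$. By \eqref{kl} and \eqref{D}, $KL\preceq nI^A(r)=1$.

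For passive learning, take $r=\varepsilon^P$. If $r>\sigma$, take $G=0$, so that $\|D\|_2^2\preceq r\psi(r)^2$ by \eqref{D}. If $r\le\sigma$, take $G$ from part 1 of Lemma \ref{cancel}. Either way, $KL\preceq nI^P(r)=1$. Thus $\R_n^S\succeq\varepsilon^S$ for both kinds of sampling.

If $\tau<0$, part 2 of the lemma gives two hypotheses at distance $\delta b$ with identical data laws. So $\R_n^S\succeq b$.

Finally, let $m(x)=1/2+f(x_1-t)$ with $t$ uniform on $[-1/2,1/2]$. Given its internal randomness, an active strategy has at most $2^n$ possible outputs. The mean distance from $t$ to any set of $2^n$ points is at least $2^{-n}/4$. \hfill$\blacksquare$

\section{Upper Bounds}

Both learners halve their error in stages, as the epoch-based algorithms of \cite{RS,RPSW} do. Each stage tests the points of a local net of bounded size, a device that goes back to Le Cam \cite{LC}. The two learners differ in how they estimate the sign of $\ell$ at a point. Both estimates rest on the following lemma, proved in Appendix B.

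\begin{lemma}\label{signal}
Let $0<u\le1$ and $0\le\bar h\le\max\{u,\sigma\}/4$. Let $W$ be a random query satisfying (Q). Suppose that, given the projection of $W$ onto $\theta^\perp$, its height is uniform on an interval (possibly a point) with midpoint at least $u$ and half-length at most $\bar h$. Then, for constants $c_1,C_1>0$,
\[
\E F(W)-\tfrac12\ \ge\ c_1\psi(u)-C_1\sigma^{k-1}\Big(\frac{(\bar h-\tau-u)_+}{\sigma}\Big)^{\beta}.
\]
If the midpoints are at most $-u$, the same bound holds for $\frac12-\E F(W)$.
\end{lemma}

\paragraph{Votes.} Let $\lambda=1/(48\sqrt d)$, and let $\gamma\le\lambda/64$ be a small constant. Suppose we have a current estimate $\ell_0\in\LL$ with normal $\theta_0$, a scale $r\in(0,2]$, and a point $p$ with $|p|\le2/3$.

The \emph{active vote} at $p$ is the majority label among repeated queries at $p$. The \emph{passive vote} is the majority label among the sample points in an ellipsoid $\mathcal E$ centred at $p$. This ellipsoid has semi-axis $\gamma h(r)$ along $\theta_0$, and semi-axes $2\gamma$ in the orthogonal directions. It lies inside the query region. Ties are broken by a fixed rule.

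\begin{lemma}\label{vote}
There are constants $\gamma,C_2,c_2>0$ with the following property. Let $r\ge C_2b$ and $|\ell(p)|\ge\lambda r/2$. In the passive case, suppose also that $\|\ell_0-\ell\|\le2r$. Then a vote based on $B$ fresh observations differs from $\sgn\ell(p)$ with probability at most $\exp(-c_2BI^S(r))$.
\end{lemma}

\begin{proof}
By symmetry, assume $\ell(p)>0$. Put $h=h(r)$, $u=\lambda r/4$ and $\bar h=4\gamma h$, so that $\bar h\le\max\{u,\sigma\}/4$. Lemma \ref{signal} applies to $W=p$. We check that it also applies to $W$ uniform on $\mathcal E$, by examining the chords of $\mathcal E$ parallel to $\theta$.

If $r\le1/2$, then $\ip\theta{\theta_0}\ge1/2$, so the chords have half-length at most $2\gamma h$. If $r>1/2$, they have half-length at most $2\gamma\le\bar h$. A chord midpoint $p+v+z\theta_0$, with $v\perp\theta_0$, satisfies $\ip\theta v/4+z\ip\theta{\theta_0}/h^2=0$. Since $h\le2$, its height is
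\[
\ell(p)+(1-h^2/4)\ip{\theta-\theta_0}{v}\ \ge\ \lambda r/2-4\gamma r\ \ge\ u .
\]
So Lemma \ref{signal} applies. Its negative term vanishes if $u\ge2\sigma$. If $u<2\sigma$, then $\psi(u)\asymp r\sigma^{k-2}$, and
\[
\bar h-\tau-u\le\tau_-+4\gamma\sigma(r/\sigma)^{1/\beta}.
\]
The negative term is then at most $2^\beta C_1\sigma^{k-2}(b+(4\gamma)^\beta r)$. This is at most $c_1\psi(u)/2$ for small $\gamma$ and large $C_2$. In all cases, a label that enters the vote has mean $\mu\succeq\psi(r)$.

An observation enters the vote with probability $q$, where $q=1$ in the active case and $q\asymp h$ in the passive case. Its contribution $\xi\in\{0,\pm1\}$ satisfies $\E e^{-\mu\xi/2}\le1-q\mu^2/4$, because $e^{-x}\le1-x+x^2$ on $[-1,1]$. Hence the $B$ contributions have a nonpositive sum with probability at most $e^{-Bq\mu^2/4}$.
\end{proof}

\paragraph{Algorithm REFINE$(\ell_0,r,B)$.}
\begin{enumerate}
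\item The \emph{candidates} form a maximal $(\lambda r/2)$-separated subset of $\{\ell'\in\LL:\|\ell'-\ell_0\|\le2r\}$.
\item For each candidate $\ell'=\ip{\theta'}{\cdot}-t'$, fix an orthonormal basis $e_1,\dots,e_{d-1}$ of $\theta'^\perp$. Its \emph{probes} are the points
\[
t'\theta'+v\pm\lambda r\theta',\qquad v\in\{0,\pm e_1/8,\dots,\pm e_{d-1}/8\}.
\]
\item Take a vote at every probe. An active learner divides $B$ queries equally among the probes. A passive learner uses the same $B$ fresh observations for all of them.
\item Return the first candidate whose sign agrees with the votes at all its probes. If there is none, return FAIL.
\end{enumerate}
All probes have norm at most $2/3$. By a volume comparison, their number is bounded in terms of $d$ alone.

We call a run \emph{good} if it has two properties. First, any candidate it returns is within $r$ of $\ell$. Second, it does not return FAIL if $\|\ell_0-\ell\|\le2r$.

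\begin{lemma}\label{refine}
Let $C_2b\le r\le2$. In the passive case, suppose that $\|\ell_0-\ell\|\le2r$. Then the run is good with probability at least $1-C_3\exp(-c_3BI^S(r))$, for constants $C_3,c_3>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{vote} and a union bound, with the stated probability every probe with $|\ell(p)|\ge\lambda r/2$ receives the correct vote. (Rounding the budgets affects only $C_3$, since $I^S(r)\preceq1$.) We work on this event.

A candidate within $\lambda r/2$ of $\ell$ has $\sgn(\ell'(p))\ell(p)\ge\lambda r/2$ at all its probes, so it passes. Such a candidate exists when $\|\ell_0-\ell\|\le2r$.

Now let $\|\ell'-\ell\|>r$, and let $\omega$ be the angle between $\theta$ and $\theta'$. The smallest value of $\sgn(\ell'(p))\ell(p)$ over the probes of $\ell'$ is $-M+\lambda r\cos\omega$, where
\[
M=\max_v|\ell(t'\theta'+v)|\ \ge\ |t'\cos\omega-t|+\frac{\sin\omega}{8\sqrt d}.
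\]
If $\omega\ge2\pi/3$, that value is at most $-\lambda r/2$. Otherwise $1-\cos\omega\le|\theta-\theta'|\le2\sin\omega$, so
\[
r<\|\ell'-\ell\|\le|t'\cos\omega-t|+3\sin\omega\le24\sqrt d\,M .
\]
Then $M\ge2\lambda r$, and the value is at most $-\lambda r$. In both cases $\ell'$ is rejected.
\end{proof}

\paragraph{Algorithm HALVE.} Let $r_j=2^{2-j}$, and let $J$ be the last index with $r_J\ge\max\{\varepsilon^S,C_2b\}$, or $J=0$ if there is no such index $j\ge0$. Start from any $\ell_0\in\LL$. For $j=1,\dots,J$, set
\[
\ell_j=\mathrm{REFINE}(\ell_{j-1},r_j,B_j),\qquad B_j=\Big\lfloor\frac{n}{2(J-j+1)^2}\Big\rfloor,
\]
keeping $\ell_j=\ell_{j-1}$ after a FAIL. Return $\ell_J$. The budgets sum to less than $n$.

\paragraph{Proof of Theorem \ref{upper} (Passive, and Active with $k>1$).} In these cases $I^S(r)/r^\alpha$ is nondecreasing, with $\alpha=1$ for $S=P$ and $\alpha=\min\{2,2k-2\}$ for $S=A$. Hence $nI^S(r_{J-i})\ge2^{\alpha i}$.

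Initially $\|\ell_0-\ell\|\le3\le r_0$, and $\|\ell_j-\ell\|\le r_j$ as long as all runs are good. Stage $j$ moves the estimate by at most $2r_j$, whatever the votes. So if the first bad run is at stage $j$, the final error is at most $2r_j+4r_j=6r_j$. Lemma \ref{refine} now gives
\begin{equation}\label{sum}
\E\|\ell_J-\ell\|^2\ \preceq\ r_J^2\Big(1+\sum_{i\ge0}4^i\exp\Big(-\frac{c_32^{\alpha i}}{2(i+1)^2}\Big)\Big)\ \preceq\ r_J^2\ \preceq\ (\varepsilon^S+b)^2 .
\end{equation}
\hfill$\blacksquare$

For active learning with $k=1$, the signal $\psi(r)$ equals $1$ at all scales $r\ge\sigma$, and this budget schedule is unsuitable. We cross those scales by backtracking, an idea from noisy binary search \cite{FRPU}.

\paragraph{Algorithm BACKTRACK.} By Lemma \ref{refine}, there is a constant $B_0$ such that an active run with budget $B_0$ at a scale in $[\sigma,2]$ is good with probability at least $7/8$, whatever its input. Let $T=\lfloor n/(2B_0)\rfloor$. We may assume $T\ge4$, as the claimed bound is trivial for bounded $n$. Put
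\[
J_0=\min\big\{\lfloor T/4\rfloor,\ \max\{j:r_j\ge\sigma\}\big\}.
\]
Keep a stack with an arbitrary element of $\LL$ fixed at depth $0$. Repeat $T$ times:
\begin{enumerate}
\item If the top entry has depth $j-1$, run REFINE on it at scale $r_{\min\{j,J_0\}}$ with budget $B_0$.
\item Push the returned candidate. After a FAIL, pop the top entry instead, unless it has depth $0$.
\end{enumerate}
Return an element of $\LL$ that is within $2r_{J_0}$ of a strict majority of the entries of depth at least $J_0$. If none exists, return any element.

\paragraph{Proof of Theorem \ref{upper} (Active, $k=1$).} Call an entry \emph{certified} if a good run pushed it. Let $\Phi$ be the number of certified entries minus the number of uncertified ones, ignoring depth $0$.

If the top entry is certified or has depth $0$, it is within twice the next scale of $\ell$, so a good run pushes a certified entry. If the top entry is uncertified, a good run either pops it or pushes a certified entry. Thus a good run raises $\Phi$ by one, and any other run lowers it by at most one.

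By the Azuma--Hoeffding inequality, at most $T/4$ runs are bad, except with probability $e^{-T/32}$. In that case $\Phi\ge T/2>J_0$ at the end. A strict majority of the entries of depth at least $J_0$ are then certified, and so lie within $r_{J_0}$ of $\ell$. Two strict majorities intersect, so the output is within $3r_{J_0}$ of $\ell$.

If $J_0=\lfloor T/4\rfloor$, this error is exponentially small and we stop. Otherwise $r_{J_0}<2\sigma$, and the output is within $r_{J_0-2}$ of $\ell$. Starting from it, run stages $J_0-1,\dots,J$ of HALVE with $n/2$ in place of $n$ in the budgets. These stages have $r\le4\sigma$, where $I^A(r)\ge r^2/(16\sigma^2)$. So \eqref{sum} applies with $\alpha=2$ and a smaller $c_3$. The loss is bounded, so the exceptional event adds only an exponentially small term. \hfill$\blacksquare$

\paragraph{The One-Dimensional Class of \cite{RPSW}.} There, $\tau=0$, the orientation is known, and $|t|\le1-\sigma$. The bounds $c|x-t|^{k-1}\le|m(x)-1/2|\le C|x-t|^{k-1}$ are required only where $|m(x)-1/2|\le\epsilon_0$. (We read the upper constant as $C$, as their appendix does.) Our two hypotheses, built with a slightly larger $\epsilon_0$, belong to that class. The lower bounds therefore carry over.

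For the upper bounds, use $\LL=\{x-t:|t|\le1-\sigma\}$. Here $h(r)=r$, so $\bar h\le u$ in Lemma \ref{vote}. The negative term of Lemma \ref{signal} is then absent, and only the lower inequality of (T) is used; their class satisfies it. If a probe or its window leaves the query interval, vote $+1$ at the right end and $-1$ at the left end, without data. This vote is correct whenever $|\ell(p)|\ge\lambda r/2$. Finally, a candidate with $|t'-t|>r$ has a probe on the wrong side of $t$ by at least $(1-\lambda)r$, so Lemma \ref{refine} still holds. The rest of the proof is unchanged.

\section{Conclusion}

We have determined the active and passive minimax rates for halfspaces under uniform Berkson noise. Local antisymmetry fixes the set on which the convolved regression function equals one half, and this is all that an active learner needs. A passive learner must also use points off the boundary. Its rate depends on how much of their noise escapes the region of antisymmetry, and hence on the dimension.

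Some questions remain. The sharp dependence on $d$ is proved only for the active risk at large $n$, and our nets have size exponential in $d$. We have not determined the rate for $k=1$ with $\tau<0$, or the best constant in the exponential term for $k=1$. Curved boundaries and other shapes of noise are natural next steps.

\appendix

\section{Justifying the Cancellation in the Lower Bounds}

Write $\hat V(\zeta)=\int e^{-i\zeta x}V(x)\,dx$ and $[V]_s=\int_{\mathbb R}(1+|\xi|)^s|\hat V(\xi)|\,d\xi$. Fix a smooth even probability density $\phi$ supported in $[-1,1]$, and let $\phi_h=h^{-1}\phi(\cdot/h)$.

We first solve $K\star G=V$ from one side. Integrating along a line that avoids the zeros of $\hat K$ is the method used in \cite{BG} to build deconvolution kernels. Here we need a bound on $G$ that is uniform on the whole real line, because the domain has length $2/\sigma$ after rescaling.

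\begin{lemma}\label{invert}
Let $V$ be real, continuous and supported in $[x_0,6]$, with $x_0\ge-1$ and $[V]_\beta<\infty$. There is a real function $G$ that vanishes on $(-\infty,x_0+1]$ and satisfies $K\star G=V$ and $\|G\|_\infty\preceq[V]_\beta$.
\end{lemma}

\begin{proof}
We use the following classical facts \cite[Chapters 3, 7 and 15]{W}. With $\nu=d/2$,
\[
\hat K(\zeta)=\Gamma(\nu+1)(2/\zeta)^\nu J_\nu(\zeta),\qquad \hat K'(\zeta)=-\Gamma(\nu+1)(2/\zeta)^\nu J_{\nu+1}(\zeta).
\]
The function $\hat K$ is even and entire. Its zeros $\pm j_l$, $l\ge1$, are real and simple, and $j_l=\pi l+O(1)$. For each fixed order $s$, as $|\zeta|\to\infty$ with $\Re\zeta\ge0$,
\[
J_s(\zeta)=\sqrt{2/(\pi\zeta)}\,\big\{\cos(\zeta-s\pi/2-\pi/4)+O(e^{|\Im\zeta|}/|\zeta|)\big\}.
\]
Applying this with $s=\nu$ and $s=\nu+1$ gives
\begin{equation}\label{bessel}
|\hat K(\xi)|\preceq(1+|\xi|)^{-\beta}\ \ (\xi\in\mathbb R),\qquad
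|\hat K'(\pm j_l)|\succeq j_l^{-\beta},\qquad
|\hat K(\zeta)|\succeq e^{|\Im\zeta|}|\zeta|^{-\beta}.
\end{equation}
The last bound holds for $|\Im\zeta|\ge1$, and also on the lines $|\Re\zeta|=\beta\pi/2+\pi N$ for large integers $N$.

Suppose first that $V$ is smooth and supported in $[x_0,7]$, with $x_0\ge-2$. Define
\[
G_\pm(x)=\frac1{2\pi}\int_{\Im\zeta=\mp1}e^{i\zeta x}\,\frac{\hat V(\zeta)}{\hat K(\zeta)}\,d\zeta .
\]
These functions are real, by the symmetry $\zeta\mapsto-\bar\zeta$. Fubini's theorem and Fourier inversion give $K\star G_+=V$.

On the line $\Im\zeta=-y$, $y\ge1$, we have $|\hat V(\zeta)|=O(e^{-yx_0}|\zeta|^{-\beta-2})$. Moving the contour to that line gives $G_+(x)=O(e^{y(x-x_0-1)})$ by \eqref{bessel}. Letting $y\to\infty$ shows that $G_+=0$ on $(-\infty,x_0+1)$. In the same way, $G_-=0$ on $(6,\infty)$.

To bound $G_+$, write $V=V\chi_0$ for a fixed smooth, compactly supported $\chi_0$ equal to $1$ on $[-2,7]$. Then $2\pi\hat V=\hat V\star\hat\chi_0$, and $\hat\chi_0$ decays rapidly in the strip $|\Im\zeta|\le1$. In that strip, therefore,
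\begin{equation}\label{strip}
(1+|\zeta|)^\beta|\hat V(\zeta)|\preceq\int_{\mathbb R}\frac{(1+|\xi|)^\beta|\hat V(\xi)|}{(1+|\zeta-\xi|)^2}\,d\xi .
\end{equation}
For $x\le6$ we have $|e^{i\zeta x}|\le e^6$ on $\Im\zeta=-1$. Integrating \eqref{strip} along this line gives $|G_+(x)|\preceq[V]_\beta$. For $x>6$, apply the residue theorem in the strip, with the vertical sides placed on the lines named after \eqref{bessel}:
\[
|G_+(x)|=|G_+(x)-G_-(x)|\le\sum_{\zeta=\pm j_l}\frac{|\hat V(\zeta)|}{|\hat K'(\zeta)|}\preceq[V]_\beta .
\]
The last step uses \eqref{bessel}, \eqref{strip} and $j_l=\pi l+O(1)$. So $G=G_+$ has the required properties.

For general $V$, apply this to $V\star\phi_h$, which converges to $V$ uniformly and in $[\cdot]_\beta$ as $h\to0$. The construction is linear, so the corresponding functions $G_+$ converge uniformly. Their limit is continuous and has the required properties.
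\end{proof}

\paragraph{Proof of Lemma \ref{cancel}.} Measure lengths in units of $\sigma$ and function values in units of $\sigma^{k-1}$. Then $\sigma=\rho=1$, $\psi(r)=r$, $\|g\|_1\preceq a$, and $D$ is supported in $[-5,5]$. The size condition for admissibility holds once $\|G\|_\infty$ is below a positive constant that does not depend on the original $\sigma$.

\emph{Part 1.} Put $h=h(r)\in[r^{1/\beta},1]$. Since $K$ has bounded variation, the supremum and the total variation of $D$ are $\preceq a$. The same holds for $D_R=D1_{[3h,\infty)}$, so $|\hat D_R(\xi)|\preceq a/(1+|\xi|)$. The function $V=D_R\star\phi_h$ is supported in $[2h,6]$, and
\[
[V]_\beta\preceq a\int(1+|\xi|)^{\beta-1}|\hat\phi(h\xi)|\,d\xi\preceq ah^{-\beta}\le\delta .
\]
The remainder $D1_{[0,\infty)}-V$ has supremum $\preceq a$. By the bound on the variation, it has $L^1$ norm $\preceq ah$. Its squared $L^2$ norm is therefore $\preceq a^2h$.

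Apply Lemma \ref{invert} to $V$, repeat the construction in mirror image on the negative axis, and add the two solutions. The sum $G$ vanishes on $|x|\le1+2h$ and satisfies
\[
\|G\|_\infty\preceq\delta,\qquad\|D-K\star G\|_2^2\preceq r^2h .
\]
Since $\tau_++a\le2h$, it is admissible for small $\delta$.

\emph{Part 2.} Put $h=|\tau|/2\le1/2$, so that $a=\delta(2h)^\beta\le h/2$. Let $\mu=\min\{k-1,1\}>0$.

The derivative $f'$ is a constant times $|x|^{k-2}$, restricted to a symmetric interval. On any fixed bounded interval it thus has bounded $L^1$ norm and satisfies $\|f'(\cdot+z)-f'\|_1\preceq|z|^\mu$ for $|z|\le1$, uniformly in the cutoff. The same bounds hold on $\mathbb R$ for $g'$, and for $\chi f'(\cdot-s)$ with $0\le s\le a$. A function with these bounds has Fourier transform $\preceq(1+|\xi|)^{-\mu}$, as one sees by taking $z=\pi/\xi$ for large $\xi$. Since $g=\int_0^a\chi f'(\cdot-s)\,ds$, we obtain
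\[
|\hat g(\xi)|\preceq(1+|\xi|)^{-\mu}\min\{a,\ (1+|\xi|)^{-1}\}.
\]
Together with \eqref{bessel} and $\beta\ge1$, this gives $[D]_0\preceq a$ and $[D]_\beta\preceq a^{\mu/2}$.

Let $H=1_{[0,6]}\star\phi_h$. Then $H(x)+H(-x)=1$ on $[-5,5]$. Also $|\hat H(\xi)|\preceq|\hat\phi(h\xi)|/(1+|\xi|)$, so $[H]_0\preceq\log(2/h)$ and $[H]_\beta\preceq h^{-\beta}$. The product $V=DH$ is supported in $[-h,5]$. Because $2\pi\hat V=\hat D\star\hat H$,
\[
[V]_\beta\preceq[D]_\beta[H]_0+[D]_0[H]_\beta\preceq a^{\mu/2}\log(2/h)+ah^{-\beta}\preceq\delta^{\mu/2}.
\]
Apply Lemma \ref{invert} to $V$, and its mirror image to $D(x)H(-x)$. The sum $G$ of the two solutions satisfies $K\star G=D$ and $\|G\|_\infty\preceq\delta^{\mu/2}$. It vanishes on $|x|\le1-h$, which contains the set $|x-a|\le\max\{1-2h,1/4\}$. So $G$ is admissible for small $\delta$. \hfill$\blacksquare$

\section{The Convolved Regression Function, Justifying Lemma \ref{signal}}

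Condition on the projections of $W$ and $U$ onto $\theta^\perp$. Then $X=W+U$ lies on a fixed line normal to the boundary. Let $\varphi(s)$ be the value of $m-1/2$ at height $s$ on that line.

The height of $X$ is $u'+Z$, where $u'\ge u$ is the midpoint in the lemma and $Z=Z_0+\ip\theta U$, with $Z_0=\ell(W)-u'\in[-\bar h,\bar h]$. Conditionally, $Z$ is a sum of two independent centred uniform variables. Its density $q$ is therefore even and nonincreasing on $[0,\infty)$. The conditional mean of $m(X)-1/2$ equals
\[
\int_0^\infty\varphi(s)\,[q(s-u')-q(s+u')]\,ds+\int_0^\infty[\varphi(s)+\varphi(-s)]\,q(s+u')\,ds .
\]
For $s>0$, $q(s+u')>0$ implies $q(s-u')>0$. Hence only points in the support of $X$, which lie in $\X$, enter these integrals.

The weight in the first integral is nonnegative. By (T), for every $y>0$ that integral is at least
\[
\uf(y)\int_y^\infty[q(s-u')-q(s+u')]\,ds\ \ge\ \uf(y)\int_{y-u}^{y+u}q(s)\,ds .
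\]
The second integrand vanishes for $s\le\sigma+\tau$ by (M). It also vanishes for $s>2\sigma$, since $|Z|\le\sigma+\bar h\le2\sigma+u$. Between these values, $|\varphi(s)+\varphi(-s)|\le C(2\sigma)^{k-1}$. Removing the conditioning, we get
\begin{equation}\label{basic}
\E F(W)-\tfrac12\ \ge\ \uf(y)\,\PP(|Z-y|<u)-C(2\sigma)^{k-1}\,\PP(Z>\sigma+\tau+u).
\end{equation}
Unconditionally, $\ip\theta U$ has density $K_\sigma$ and is independent of $Z_0$. Since $K(x)\preceq(1-x)^{\beta-1}$ for $x<1$,
\[
\PP(Z>\sigma+\tau+u)\le\PP\big(\ip\theta U>\sigma-(\bar h-\tau-u)\big)\preceq\big((\bar h-\tau-u)_+/\sigma\big)^\beta .
\]
Now take $y=\max\{u,\sigma\}/4$, so that $y-Z_0\in[0,2y]$.

If $u\le\sigma$, the interval of radius $u/4$ about $y-Z_0$ lies in $[-3\sigma/4,3\sigma/4]$, where $K_\sigma\succeq1/\sigma$. Hence $\PP(|Z-y|<u)\succeq u/\sigma$. If $u>\sigma$, then $\ip\theta U\in[0,\sigma]$ implies $|Z-y|<u$, so the probability is at least $1/2$.

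Since $\uf(y)\succeq y^{k-1}$, the first term of \eqref{basic} is $\succeq\psi(u)$ in both cases. The last assertion of the lemma follows on replacing $(m,\ell)$ by $(1-m,-\ell)$. \hfill$\blacksquare$

\section{Justifying the Dependence on the Dimension}

We prove part 3 of Theorem \ref{main}. The case $d=1$ follows from part 2, so fix $d\ge2$ and $\sigma$, with $\tau=0$. In this appendix the constants in $\preceq,\succeq,\asymp$ do \emph{not} depend on $d$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $d$ and $\sigma$.

Put $y=\sigma/(4\sqrt d)$ and $\kappa=y^{k-2}$. We must show that $\R_n^A\asymp d/(\kappa\sqrt n)$ for large $n$. We have $K(0)\asymp\sqrt d$ and $K(x)\le K(0)e^{-(d-1)x^2/2}$. Together with the formula for $K$, this gives
\[
\|K_\sigma\|_\infty\preceq1/y,\qquad K_\sigma\succeq1/y\ \text{ on }[0,2y],\qquad\E|U_1|^{k-2}\preceq\kappa\ \text{ if }k>2 .
\]

\paragraph{Upper Bound.} Apply \eqref{basic} to a single query point, with the present $y$. The negative term is zero. So for a constant $c_4>0$ that does not depend on $d$,
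\begin{equation}\label{slope}
\sgn(\ell(w))\,(F(w)-1/2)\ge c_4\kappa|\ell(w)|\qquad\text{whenever }|\ell(w)|\le y .
\end{equation}
Spend $n/2$ labels on the active estimator of Theorem \ref{upper}, obtaining $\ell_0=\ip{\theta_0}{\cdot}-t_0$. By Chebyshev's inequality, $\|\ell_0-\ell\|\le y/8$ except with probability $O(1/n)$. The exceptional event contributes $o(n^{-1/2})$ to the risk, so we work outside it.

Let $e_0=0$, and let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $\theta_0^\perp$. Consider the $d$ segments
\[
w_j(z)=t_0\theta_0+e_j/8+z\theta_0,\qquad|z|\le y/4 .
\]
We have $\ell(w_j(z))=\ip\theta{\theta_0}(z-z_j)$ with $\ip\theta{\theta_0}\ge1/2$ and $|z_j|\le y/4$. By \eqref{slope}, a label $Y$ requested at $w_j(z)$ satisfies $(z-z_j)\E Y\ge c_4\kappa(z-z_j)^2$.

On each segment, run $N=\lfloor n/(2d)\rfloor$ steps of the Robbins--Monro recursion \cite{RM}. Step $i$ replaces $z$ by the projection of $z-Y/(c_4\kappa i)$ onto $[-y/4,y/4]$. The mean squared errors satisfy
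\[
M_{i+1}\le(1-2/i)M_i+(c_4\kappa i)^{-2}.
\]
By induction, the final iterates have $\E(\hat z_j-z_j)^2\le1/(c_4^2\kappa^2N)$.

The function $\ell$ is the affine function
\[
L(x)=\ell_0(x)-z_0-8\sum_{j\ge1}(z_j-z_0)\ip{e_j}x
\]
divided by the norm of its gradient. Substituting $\hat z_j$ for $z_j$ gives $\hat L$ with $\E\|\hat L-L\|\preceq\sqrt{d/N}/\kappa$. Both gradients have norm at least $1$ and $\|\ell\|\le3/2$, so normalizing multiplies the error by at most $5/2$. Passing to a nearest element of $\LL$ at most doubles it. The risk is therefore $\preceq d/(\kappa\sqrt n)$.

\paragraph{Lower Bound.} For a vector $v$ with $v_1=0$, let $\ell_v(x)=(x_1+\ip vx)/\sqrt{1+|v|^2}$. For small $v$ we construct $m_v$ in the class, with boundary $\ell_v=0$, such that uniformly in the query $w$,
\begin{equation}\label{expand}
F_v(w)=F_0(w)+\ip vw\,\Lambda(w_1)+o(|v|),\qquad\|\Lambda\|_\infty\preceq\kappa .
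\end{equation}
Let $f$ and $\chi$ be as in Section 3.

If $k\le2$, take $m_v=1/2+f(\ell_v)$. Then $\Lambda=(K_\sigma\star f)'$ is continuous, and
\[
0\le\Lambda\le2f(y)\|K_\sigma\|_\infty+\operatorname*{ess\,sup}_{|x|>y}f'(x)\preceq\kappa .
\]
This gives \eqref{expand}.

If $k>2$, the slope far from the boundary is too large, and we cancel it. Let $D=K_\sigma\star(\chi(\cdot/\sigma)f')$. This function is continuous and supported in $[-5\sigma,5\sigma]$. On $[-3y,3y]$ it satisfies $|D|\preceq\E(3y+|U_1|)^{k-2}\preceq\kappa$. Cutting off and mollifying gives a smooth $V$, supported in $y\le|x|\le6\sigma$, with $\|D-V\|_\infty\preceq\kappa$. By Lemma \ref{invert} and its mirror image, $V=K_\sigma\star G$ for a bounded $G$ that vanishes on $|x|\le\sigma+y$. Set
\[
m_v(x)=\tfrac12+f(x_1)+\chi(x_1/\sigma)\,[f(\ell_v(x))-f(x_1)]-\ip vx\,G(x_1).
\]
For $|x_1|\le\sigma+y$ this equals $1/2+f(\ell_v(x))$. Elsewhere it tends uniformly to $1/2+f(x_1)$ as $v\to0$. By the slack $\eta$ in the definition of $f$, (T) and (M) hold for small $v$.

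Since $f$ is Lipschitz, dominated convergence gives $f(\ell_v(x))-f(x_1)=\ip vx f'(x_1)+o(|v|)$ in $L^1(\X)$. The noise has bounded density, and $\E[\ip vU\mid U_1]=0$. Hence \eqref{expand} holds with $\Lambda=D-V$.

We finish with Assouad's argument \cite[Section 2.7]{T}. Let $v_2,\dots,v_d$ be independent and uniform on $\{\pm a\}$, where $a=c_5\sqrt{d/n}/\kappa$. Let $P_v$ be the law of the data, and let $v^{(j)}$ be $v$ with its $j$th sign reversed. All $m_v$ lie within $(1+4\eta)\epsilon_0$ of $1/2$. By the chain rule and \eqref{expand}, for every strategy and all large $n$,
\[
\sum_{j=2}^dKL(P_v,P_{v^{(j)}})\preceq n\sup_{|w|\le1}\sum_{j=2}^d\big(a\kappa|w_j|+o(a)\big)^2\preceq na^2\kappa^2=c_5^2d .
\]
Choose $c_5$ small. By Pinsker's and Jensen's inequalities, the total variation distance between $P_v$ and $P_{v^{(j)}}$, averaged over $j$, is at most $1/2$.

Let $M$ be the number of $j\ge2$ for which $\hat\theta_j$ does not have the sign of $v_j$. It follows that $\E M\ge(d-1)/4$. For large $n$ the loss is at least $(a/2)\sqrt M\ge aM/(2\sqrt{d-1})$. The risk is therefore at least $a\sqrt{d-1}/8\succeq d/(\kappa\sqrt n)$. \hfill$\blacksquare$

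\end{document}
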